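# On the Compressibility Bound for Adversarial Robustness: One Short Proof for Both Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing a neural network can change its sensitivity to adversarial perturbations. Barsbey, Ribeiro, Şimşekli and Birdal (2026) quantify this effect by bounding the $\ell_\infty$ and $\ell_2$ Lipschitz constants of a ReLU encoder in terms of compressibility and interlayer alignment. Their proof starts from the Jacobian of the network and treats the two norms separately. We obtain both bounds from one elementary argument: write each layer as a product of two matrices, attach the factors to the neighboring activations, and multiply the Lipschitz constants of the resulting blocks. A single identity controls every block. The proof never differentiates the network, and it yields the full theorem with a slightly smaller remainder.

## 1 Introduction

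A deployed network is often required to be both small and resistant to attack, so it matters whether these goals conflict. Barsbey et al. (2026) address the question for networks whose layers are dominated by a few rows or a few singular values. Their main result, Theorem 3.2, bounds the Lipschitz constant of such a network by a product of terms measuring scale, compressibility, and the alignment of consecutive layers. A bound on the adversarial risk follows.

The published proof first expresses the Lipschitz constant through Jacobians and maximizes over the activation patterns of all layers. It then branches into an $\ell_\infty$ argument and an $\ell_2$ argument, each with its own decomposition and its own four-term expansion.

In this note we show that both cases are the usual bound for a composition of Lipschitz maps, applied after cutting the network in suitable places. Our contributions are:

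1. We give **one proof for both norms**, in which only the choice of a matrix factorization depends on the norm.
2. We replace the Jacobian analysis and both expansions by **one lemma about a single activation**, which also removes a term from the remainder.
3. We prove **all accompanying claims from scratch**: the operator norm bounds, the linear-time choice of layer pairs, and the adversarial risk bound.

## 2 Setup

**Notation.** Throughout, $p\in\{2,\infty\}$ and $[n]=\{1,\dots,n\}$. For a matrix, $\|W\|_p$ is the $\ell_p\to\ell_p$ operator norm and $\|W\|_F$ is the Frobenius norm. The set of $h\times h$ diagonal matrices with entries in $\{0,1\}$ is $\mathcal D$.

**Neural networks.** Let $\phi$ be the coordinatewise ReLU, and let $W^1,\dots,W^\lambda\in\mathbb R^{h\times h}$ be nonzero. Identifying matrices with linear maps, the encoder is
$$\Phi=\phi\circ W^\lambda\circ\cdots\circ\phi\circ W^1 .$$

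**Lipschitz continuity.** We write $\mathrm{Lip}_p(G)$ for the least $\ell_p$ Lipschitz constant of $G:\mathbb R^h\to\mathbb R^h$, and set $L^p_\Phi=\mathrm{Lip}_p(\Phi)$. Restricting the input domain can only lower this constant. By definition, $\mathrm{Lip}_p(G\circ H)\le \mathrm{Lip}_p(G)\,\mathrm{Lip}_p(H)$.

**Risk and adversarial robustness.** For a head $C\in\mathbb R^h$ and a label $y\in\{-1,1\}$, the logistic loss is $f(x,y)=\log(1+e^{-yC^\top\Phi(x)})$. The standard and adversarial risks are
$$F=\mathbb E\,f(x,y),\qquad F_p^{\rm adv}(\delta)=\mathbb E\max_{\|a\|_p\le\delta}f(x+a,y).$$

**Compressibility.** We use the definition of Barsbey et al. (2026).

**Definition 2.1.** For $\theta\in\mathbb R^h$ and $k\in[h]$, let $\theta^{(k)}$ retain $k$ entries of largest magnitude and vanish elsewhere. Then $\theta$ is *$(q,k,\epsilon)$-compressible* if $\|\theta-\theta^{(k)}\|_q\le\epsilon\|\theta\|_q$, and *strictly* so if equality holds. It has *spread* $\beta$ if its $k$-th largest magnitude is $1-\beta$ times its largest.

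**Structured compressibility.** The *profile* $t=(t_1,\dots,t_h)$ of $W$ lists in decreasing order the $\ell_1$ norms of its rows if $p=\infty$, and its singular values if $p=2$. In both cases $t_1=\|W\|_p$. We put $t_{h+1}=0$. The hypotheses of the original theorem read as follows.

> **(H$_p$)** The profile of $W$ is strictly $(1,k,\epsilon)$-compressible with spread $\beta<1$. If $p=\infty$, each row of $W$ is also $(2,k_r,\epsilon_r)$-compressible.

Strictness is a standing convention of the original paper, and $\beta<1$ is needed for its bounds to be defined.

## 3 Norm-based robustness bounds

**Motivating idea.** Suppose that each layer is factored as $W^l=Q^lP^l$. Regrouping the composition gives
$$\Phi=\phi\circ Q^\lambda\circ G_{\lambda-1}\circ\cdots\circ G_1\circ P^1,\qquad G_l:=P^{l+1}\circ\phi\circ Q^l. \tag{1}$$
Each block $G_l$ contains one activation. The $\ell_2$ bound comes from sharing every layer equally between its two neighbors. The $\ell_\infty$ bound comes from giving every layer wholly to one of them.

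**Compressibility-based Lipschitz bounds.** The results below are numbered as in Barsbey et al. (2026) and proved in Appendix A. The first concerns one layer.

**Theorem 3.1.** *If $W$ satisfies (H$_p$), then $\|W\|_p\le c_p\|W\|_F$, where*
$$c_\infty=\frac{1-\epsilon}{1-\beta}\cdot\frac{\sqrt{hk_r}+h\epsilon_r}{k},\qquad c_2=\frac{1-\epsilon}{1-\beta}\cdot\frac{\sqrt h}{k}.$$

We next recall the alignment terms. Let $t^l$ be the profile of $W^l$. For $p=\infty$, let $W^l_k$ retain $k$ rows of largest $\ell_1$ norm, with the other rows set to zero, and define
$$\alpha_\infty(l)=\max_{D\in\mathcal D}\frac{\|W_k^{l+1}DW_k^l\|_\infty}{\|W^{l+1}\|_\infty\|W^l\|_\infty},\qquad \rho_l=\frac{t^l_{k+1}}{t^l_1}.$$
For $p=2$, fix singular value decompositions $W^l=U^l\Sigma^l(V^l)^\top$. Let $\Sigma^l_k$ be $\Sigma^l$ with all but the $k$ leading singular values set to zero, and define
$$\alpha_2(l)=\max_{D\in\mathcal D}\frac{\big\|\sqrt{\Sigma_k^{l+1}}\,(V^{l+1})^\top D\,U^l\sqrt{\Sigma_k^l}\big\|_2}{\sqrt{\|W^{l+1}\|_2\|W^l\|_2}},\qquad \rho_l=\sqrt{\frac{t^l_{k+1}}{t^l_1}}.$$
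Truncating $U^l$ and $V^{l+1}$ as well, as the original does, leaves $\alpha_2(l)$ unchanged. In both norms, the alignment term of Barsbey et al. is
$$A_p(l)=\alpha_p(l)+R_p(l),\qquad R_p(l)=\rho_l+\rho_{l+1}+\rho_l\rho_{l+1},$$
where $R_p$ is the remainder specified in their Appendix A.

For $p=\infty$, call $S\subseteq[\lambda-1]$ *admissible* if it contains no two consecutive integers. For $p=2$, call every $S\subseteq[\lambda-1]$ admissible.

**Theorem 3.2.** *For every admissible $S$,*
$$L_\Phi^p\le\prod_{l=1}^\lambda\|W^l\|_p\ \prod_{l\in S}\big(\alpha_p(l)+\rho_l+\rho_{l+1}\big). \tag{2}$$
*In particular, the following bounds hold.*

**(a) Neuron compressibility.** *If every layer satisfies (H$_\infty$), then*
$$L^\infty_\Phi\le\hat L^\infty_\Phi:=\prod_{l=1}^\lambda\big(c_\infty\|W^l\|_F\big)\prod_{l\in S_{opt}}A_\infty(l),$$
*where $S_{opt}$ is an admissible set minimizing the last product. Given the alignment terms, $S_{opt}$ can be found in $O(\lambda)$ operations.*

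**(b) Spectral compressibility.** *If every layer satisfies (H$_2$), then*
$$L^2_\Phi\le\hat L^2_\Phi:=\prod_{l=1}^\lambda\big(c_2\|W^l\|_F\big)\prod_{l=1}^{\lambda-1}A_2(l).$$

Parts (a) and (b) are the original theorem. Inequality (2) is slightly stronger, as it omits $\rho_l\rho_{l+1}$. The compressibility parameters may vary from layer to layer with no change to the proofs.

**Corollary 3.3.** *Under the hypotheses of (a) and (b), respectively,*
$$F_\infty^{\rm adv}(\delta)\le F+\delta\hat L^\infty_\Phi\|C\|_1,\qquad F_2^{\rm adv}(\delta)\le F+\delta\hat L^2_\Phi\|C\|_2 .$$

## 4 An example

A small network shows why admissibility depends on the norm. Take $k=1$, $0<s<1$, and
$$W^1=W^3=\mathrm{diag}(0,1),\qquad W^2=\mathrm{diag}(1,s).$$
Then $\Phi(x)=(0,s\max\{x_2,0\})$, so $L^p_\Phi=s$ in both norms. Every layer has norm 1. Consecutive truncated layers act on different coordinates, so $\alpha_p(1)=\alpha_p(2)=0$. Also $\rho_1=\rho_3=0$.

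For $p=2$ we have $\rho_2=\sqrt s$, and (2) is an equality for $S=\{1,2\}$. For $p=\infty$ we have $\rho_2=s$, and (2) is an equality for $S=\{1\}$. The inadmissible set $\{1,2\}$ would use the middle layer twice and give the false bound $s^2$.

## 5 Related work

**Products of Lipschitz constants.** Szegedy et al. (2014) bound the sensitivity of a network by the product of its layer norms. Huster et al. (2018) study bounds for pairs of layers. The square-root factorization that we use for $p=2$ is due to Scaman and Virmaux (2018), who also estimate the resulting factors through the leading singular vectors. Pintore and Després (2024) extend that bound to other $\ell_p$ norms and remark that other factorizations can be used.

**Treatment of the activation.** The classical chain rule need not apply to ReLU networks, even almost everywhere, so a Jacobian formula requires a separate justification such as that of Berner et al. (2019). Difference quotients are a known alternative (Fazlyab et al., 2019). Combettes and Pesquet (2020, Theorem 5.2 and Proposition 5.6) obtain the reduction to binary diagonal matrices for entire networks without differentiability. We need that reduction for one activation only, and we prove it directly.

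**Comparison to previous research.** The statements and the alignment terms belong to Barsbey et al. (2026), whose proof is the only earlier one we know. The tools credited above are not new, nor are the telescoping identity and the textbook recursion used in Appendix A. Our contribution is to view their pairing of layers as a factorization with identity factors. Both cases then become instances of (1) and need the same single estimate.

| Step | Barsbey et al. (2026) | This note |
|---|---|---|
| Nonlinearity | Jacobian formula for the whole network | Difference quotients of one activation |
| Depth | A separate argument for each norm | Identity (1) |
| Truncation | Two four-term expansions | One three-term identity |
| Finding $S_{opt}$ | Logarithmic weights, a special case for zeros, and an algorithm for chordal graphs | A two-term recursion |
| Layer and risk bounds | Two auxiliary lemmas and a proposition | Cauchy–Schwarz and Hölder directly |

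Our proof of Theorem 3.1(a) also repairs an incorrect intermediate step in the original; see Appendix B.

## 6 Conclusion and future work

The neuron and spectral compressibility bounds are one inequality, applied to two factorizations of the layers. Proving it takes only the composition rule for Lipschitz maps and an estimate for a single activation.

**Future work.** Lemma A.1 allows arbitrary approximations of the factors. It could therefore be applied to quantized or semi-structured layers. Whether the resulting bounds are informative for trained networks is an empirical question that we have not studied.

## References

- M. Barsbey, A. H. Ribeiro, U. Şimşekli, and T. Birdal. On the interaction of compressibility and adversarial robustness. *ICLR*, 2026. arXiv:2507.17725.
- J. Berner, D. Elbrächter, P. Grohs, and A. Jentzen. Towards a regularity theory for ReLU networks – chain rule and global error estimates. arXiv:1905.04992, 2019.
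- P. L. Combettes and J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM Journal on Mathematics of Data Science*, 2020. arXiv:1903.01014.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019. arXiv:1906.04893.
- T. Huster, C.-Y. J. Chiang, and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. arXiv:1807.09705, 2018.
- M. Pintore and B. Després. Computable Lipschitz bounds for deep neural networks. arXiv:2410.21053, 2024.
- K. Scaman and A. Virmaux. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018. arXiv:1805.10965.
- C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014. arXiv:1312.6199.

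## Appendix A. Proofs

One auxiliary result is needed.

**Lemma A.1.** *Let $P,\bar P,Q,\bar Q\in\mathbb R^{h\times h}$ satisfy $\|\bar P\|_p\le1$ and $\|Q\|_p\le 1$. Then*
$$\mathrm{Lip}_p(P\circ\phi\circ Q)\le\max_{D\in\mathcal D}\|\bar PD\bar Q\|_p+\|P-\bar P\|_p+\|Q-\bar Q\|_p .$$

*Proof.* Fix $x,x'$. The scalar ReLU is nondecreasing and 1-Lipschitz, so $\phi(Qx)-\phi(Qx')=TQ(x-x')$ for some diagonal $T$ with entries in $[0,1]$. It therefore suffices to bound the norm of
$$PTQ=\bar PT\bar Q+(P-\bar P)TQ+\bar PT(Q-\bar Q).$$
A cube is the convex hull of its vertices, so $T$ is a convex combination of matrices in $\mathcal D$. Hence the first term has norm at most $\max_{D\in\mathcal D}\|\bar PD\bar Q\|_p$. The other two have norms at most $\|P-\bar P\|_p$ and $\|Q-\bar Q\|_p$, because $T$, $Q$ and $\bar P$ have norm at most 1. ∎

**Main results.**

*Proof of Theorem 3.1.* The definitions of spread and strict compressibility give
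$$k(1-\beta)\|W\|_p=kt_k\le t_1+\dots+t_k=(1-\epsilon)\|t\|_1 .$$
We bound $\|t\|_1$ by Cauchy–Schwarz. For $p=2$, we have $\|t\|_1\le\sqrt h\,\|t\|_2=\sqrt h\,\|W\|_F$. For $p=\infty$, split each row $w_i$ into its $k_r$ leading entries and the rest, to get
$$\|t\|_1=\sum_i\|w_i\|_1\le\big(\sqrt{k_r}+\sqrt h\,\epsilon_r\big)\sum_i\|w_i\|_2\le\big(\sqrt{hk_r}+h\epsilon_r\big)\|W\|_F .$$
Dividing by $k(1-\beta)$ completes the proof. ∎

*Proof of Theorem 3.2.* Multiplying a layer by a positive number multiplies both sides of (2) by that number, since $\phi$ is positively homogeneous and $\alpha_p,\rho_l$ are scale invariant. To prove (2), we may thus assume $\|W^l\|_p=1$ for all $l$. Factor $W^l=Q^lP^l$ with
$$(Q^l,P^l)=\begin{cases}\big(U^l\sqrt{\Sigma^l},\ \sqrt{\Sigma^l}\,(V^l)^\top\big)&\text{if }p=2,\\ (W^l,\ I)&\text{if }p=\infty\text{ and }l\in S,\\ (I,\ W^l)&\text{if }p=\infty\text{ and }l\notin S.\end{cases}$$
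All factors have norm 1. Every map in (1) is therefore 1-Lipschitz, and
$$L^p_\Phi\le\prod_{l\in S}\mathrm{Lip}_p(G_l).$$

Fix $l\in S$, and put $P=P^{l+1}$ and $Q=Q^l$. If $p=\infty$, admissibility gives $l+1\notin S$, so $P=W^{l+1}$ and $Q=W^l$. Form $\bar P$ and $\bar Q$ by truncation: replace $W$ by $W_k$ if $p=\infty$, and $\Sigma$ by $\Sigma_k$ if $p=2$. The norm of a discarded part is its largest row $\ell_1$ norm or its largest singular value, respectively. Thus
$$\|\bar P\|_p=1,\qquad\|P-\bar P\|_p=\rho_{l+1},\qquad\|Q-\bar Q\|_p=\rho_l,$$
and $\max_{D\in\mathcal D}\|\bar PD\bar Q\|_p=\alpha_p(l)$ by definition. Lemma A.1 gives $\mathrm{Lip}_p(G_l)\le\alpha_p(l)+\rho_l+\rho_{l+1}$, which proves (2).

For (a) and (b), insert Theorem 3.1 and $\alpha_p(l)+\rho_l+\rho_{l+1}\le A_p(l)$ into (2), taking $S=S_{opt}$ and $S=[\lambda-1]$, respectively.

To find $S_{opt}$, let $m_j$ be the minimum of $\prod_{l\in S}A_\infty(l)$ over admissible $S\subseteq[j]$. Such a set either omits $j$, or contains $j$ and omits $j-1$. Since $A_\infty(j)\ge0$,
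$$m_j=\min\{m_{j-1},\ A_\infty(j)\,m_{j-2}\},\qquad m_{-1}=m_0=1.$$
Computing $m_1,\dots,m_{\lambda-1}$ and tracing the choices backward takes $O(\lambda)$ operations. ∎

*Proof of Corollary 3.3.* The function $u\mapsto\log(1+e^{-u})$ is 1-Lipschitz. Let $p^*$ be the exponent conjugate to $p$. For $\|a\|_p\le\delta$, Hölder's inequality and Theorem 3.2 give
$$f(x+a,y)-f(x,y)\le\big|C^\top(\Phi(x+a)-\Phi(x))\big|\le\delta\hat L_\Phi^p\|C\|_{p^*}.$$
Maximize over $a$ and take expectations. ∎

## Appendix B. Additional technical remarks

The proofs above do not depend on this appendix.

**The remainder vanishes.** Under (H$_p$), we have $t_{k+1}\le\epsilon\|t\|_1$ and $(1-\epsilon)\|t\|_1\le kt_1$. Hence $t_{k+1}/t_1\le k\epsilon/(1-\epsilon)$, and $R_p(l)\to0$ as $\epsilon\to0$, as the original paper states.

**Alignment terms can be capped at 1.** Subsets of admissible sets are admissible, so any index with $A_p(l)>1$ can be removed from $S$. Parts (a) and (b) therefore also hold with $\min\{1,A_p(l)\}$ in place of $A_p(l)$.

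**A step in the original proof of Theorem 3.1(a).** That proof applies the hypothesis on individual rows to the vector of row norms, and arrives at
$$\|t\|_1\le\big(\sqrt{hk_r}+\sqrt h\,\epsilon_r\big)\|W\|_F.$$
This fails for the $4\times4$ all-ones matrix with $k_r=1$ and $\epsilon_r=\sqrt3/2$: the left side is $16$ and the right side is $8+4\sqrt3<15$. The theorem itself has $h\epsilon_r$ in place of $\sqrt h\,\epsilon_r$ and is correct as stated.
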